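\documentclass[aps,prl,twocolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\tp}{\mathsf T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Free Fermions Saturate the Universal Thermodynamic Uncertainty Relation\\
for Noncommuting Observables at Equal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest Petz $f$-divergence ($f$ operator convex) between two finite-dimensional states in which $d$ observables have a given mean shift and a given common, positive definite covariance matrix, commutators included. The minimum has a closed form, and for the relative entropy it can exceed the known matrix thermodynamic uncertainty relation by an arbitrary factor. One pair of free-fermion states, related by a single Majorana flip, attains it for every $f$. For the relative entropy and generic data, every minimizer has this structure: suitably normalized observables must anticommute, and the smallest minimizer has exactly $2^{\lceil d/2\rceil}$ levels. This cost is stable. For explicit data with $d$ even, every smaller system misses the bound by at least $e^{-Cd}$. For symmetrized divergences, the same formula is the exact minimum given only the average of the two covariance matrices.
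\end{abstract}

\maketitle

\textbf{Introduction.---}
Thermodynamic uncertainty relations (TURs) turn means and fluctuations into lower bounds on dissipation \cite{Barato,Timpanaro}. Salazar \cite{Salazar} recently organized the quantum versions around a single formula. For $f$ operator convex on $(0,\infty)$ with $f(1)=0$, the Petz divergence \cite{Petz} is a mixture
\begin{equation}
D_f(\rho\|\sigma)=\int_{[0,1]}\chi^2_\lambda(\rho\|\sigma)\,dw_f(\lambda)
\label{eq:mix}
\end{equation}
of quadratic contrasts, where $w_f$ is a finite positive measure (see also \cite{LR}). Given the means and variances of one observable, one commuting binary pair minimizes all the contrasts, and therefore every $D_f$. This extends classical results \cite{NS,Nishiyama}.

For several noncommuting charges \cite{Majidy}, the matrix TUR of Ref.~\cite{SalazarMatrix} applies the scalar bound to their real linear combinations. It uses only symmetrized covariances, and when these agree in the two states it has the form of the classical exchange TUR \cite{Timpanaro}. We ask how far these bounds can be raised by using the commutators, and which systems then replace the binary pair. Conditions for equality and near-equality in non-Abelian TURs are raised as an open direction in Ref.~\cite{SalazarMatrix}.

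\emph{Step 1 (Complex witnesses).} All systems are finite dimensional, with no a priori bound on the dimension $N$. For Hermitian $\theta_1,\dots,\theta_d$, set
\begin{equation}
\begin{aligned}
x_a&=\langle\theta_a\rangle_\rho-\langle\theta_a\rangle_\sigma,\\
Y_{ab}&=\langle\theta_a\theta_b\rangle_\rho-\langle\theta_a\rangle_\rho\langle\theta_b\rangle_\rho,
\end{aligned}
\end{equation}
and let $Z$ be the analogue of $Y$ for $\sigma$. The imaginary parts of $Y$ and $Z$ record the mean commutators. For $Y,Z>0$, allowing complex combinations of the $\theta_a$ in the Chapman--Robbins argument gives $\chi^2_\lambda\ge h_\lambda$, where
\begin{equation}
h_\lambda=x^\tp\big[(1-\lambda)\overline Y+\lambda Z+\lambda(1-\lambda)xx^\tp\big]^{-1}x
\label{eq:h}
\end{equation}
and the bar is entrywise conjugation. This step is standard in substance. It compresses the relative modular operator, as in Refs.~\cite{Petz,Kosaki} and in the moment-matrix bounds of Refs.~\cite{Bach,FFS}. The difficulty is attainability, because the optimal witnesses are not Hermitian, they vary with $\lambda$, and their adjoints have prescribed moments too.

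\emph{Step 2 (Fermionic realization).} Fix $x\ne0$ and a positive definite matrix $W=V+i\Omega$, with $V$ and $\Omega$ real. A \emph{realization} of the data $(x,W)$ is a choice of system, states and observables with shift $x$ and $Y=Z=W$. Define
\begin{equation}
T=\begin{pmatrix}0&m^\tp\\ m&-iJ\end{pmatrix},\qquad
\begin{aligned}m&=\tfrac12G^{-1/2}x,\\ J&=G^{-1/2}\Omega G^{-1/2},\end{aligned}
\label{eq:T}
\end{equation}
where $G=V+xx^\tp/4$. The matrix $T$ is Hermitian, its indices run from $0$ to $d$, and $\|T\|<1$. Our first main result (Theorem~\ref{thm:exact}) is that the minimum of $D_f$ over all realizations equals
\begin{equation}
B_f(x,W):=\int h_\lambda\,dw_f=\Big[(1-T)\,f\Big(\frac{1+T}{1-T}\Big)\Big]_{00}.
\label{eq:main}
\end{equation}
One pair of free-fermion states on $\lceil d/2\rceil$ qubits attains it for all $f$. No better bound in terms of $(x,W)$ exists.

Our second main result (Theorem~\ref{thm:rigid}) is that the fermions are forced. Let
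\begin{equation}
r=\dim\spn\{(\Omega V^{-1})^kx:\ k\ge0\},
\label{eq:r}
\end{equation}
which equals $d$ for generic data. Suppose that a realization attains \eqref{eq:main} for one $f$ whose weight $w_f$ has infinite support, such as the relative entropy $D$. Then $r$ real affine combinations of the observables satisfy the Majorana relations on the common support of the states, and
\begin{equation}
N\ge2^{\lceil r/2\rceil}.
\label{eq:dim}
\end{equation}
The two levels of Ref.~\cite{Salazar} are the case $r=1$.

Our third main result (Theorem~\ref{thm:robust}) is a stable form of \eqref{eq:dim}. For every even $d$ there are explicit data, with $\|T\|\le\tanh(\pi/2)$, whose realizations obey
\begin{equation}
N<2^{d/2}\ \Longrightarrow\ D(\rho\|\sigma)\ge B_{\rm KL}(x,W)+e^{-Cd}.
\label{eq:robust}
\end{equation}
Here $C$ is an absolute constant, and the norms of the observables are unrestricted. Coming within $\varepsilon$ of the bound can thus require $\varepsilon^{-c}$ levels for a fixed $c>0$. Conversely, $d+\mathrm{poly}(1/\varepsilon)$ levels suffice whenever $\|T\|$ is bounded away from $1$.

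Mean commutators also appear in the precision limits of Chen \cite{Chen}. There they set the noise of joint measurements and, in linear response, constrain the fluctuations of two currents. Our bound concerns any number of observables at finite shift and involves no meter. The relative entropy of a Majorana excitation of a quasifree state was computed in Ref.~\cite{Galanda}; what we add is its extremality and the converse. Clifford relations are forced in a similar way by optimal Bell correlations, as shown by Tsirelson \cite{Tsirelson} and made robust by Slofstra \cite{Slofstra}. Those works are the model for our second and third results. In our setting there is a single system, and modular theory takes the place of the second party.

\textbf{Formalism.---}
We outline the mechanism here. Complete proofs are in the Supplemental Material (SM).

\emph{The contrasts as resolvents.}
Let $\rho=\sum_ip_i|p_i\rangle\langle p_i|$ and $\sigma=\sum_jq_j|q_j\rangle\langle q_j|$. The contrasts in \eqref{eq:mix} are
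\begin{equation}
\chi^2_\lambda(\rho\|\sigma)=\sum_{p_i+q_j>0}\frac{(p_i-q_j)^2\,|\langle p_i|q_j\rangle|^2}{(1-\lambda)p_i+\lambda q_j},
\label{eq:chi}
\end{equation}
extended to $\lambda=0,1$ by limits. On operators modulo null vectors, define an inner product and a self-adjoint contraction $\cT$ by
\begin{equation}
\begin{aligned}
(A,B)&=\tfrac12\Tr A^\dagger(\rho B+B\sigma),\\
(A,\cT B)&=\tfrac12\Tr A^\dagger(\rho B-B\sigma).
\end{aligned}
\label{eq:inner}
\end{equation}
Thus $\cT$ multiplies $\langle p_i|A|q_j\rangle$ by $(p_i-q_j)/(p_i+q_j)$. With $s=1-2\lambda$,
\begin{equation}
\chi^2_\lambda=4\big(1,\cT^2(1+s\cT)^{-1}1\big).
\label{eq:res}
\end{equation}
The data determine the compression of $\cT$ to $S=\spn\{1,\theta_1,\dots,\theta_d\}$. For $Y=Z$ it is the matrix \eqref{eq:T}. Replacing $\cT$ by its compression in \eqref{eq:res} gives $h_\lambda$, and nothing is lost if $S$ is invariant under $\cT$.

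\emph{The optimal pair.}
Take Majorana operators $c_0,\dots,c_d$, meaning Hermitian operators with $\{c_\mu,c_\nu\}=2\delta_{\mu\nu}$. Let $\rho_\star$ be the Gaussian state with
\begin{equation}
\Tr\rho_\star c_\mu c_\nu=\delta_{\mu\nu}+i\Gamma_{\mu\nu},\qquad
\Gamma=\begin{pmatrix}0&-m^\tp\\ m&J\end{pmatrix},
\label{eq:Gamma}
\end{equation}
and put
\begin{equation}
\sigma_\star=c_0\rho_\star c_0,\qquad \theta_a=\sum_b(G^{1/2})_{ab}\,ic_0c_b.
\label{eq:pair}
\end{equation}
Every element of $S$ is $cc_0$ with $c$ linear in the Majorana operators, and
\begin{equation}
\rho_\star(cc_0)\sigma_\star^{-1}=(\rho_\star c\rho_\star^{-1})c_0\in S.
\label{eq:inv}
\end{equation}
Hence all the contrasts are minimized at once.

\emph{From equality to anticommutation.}
Conversely, suppose that $r=d$ and that equality holds. Center the observables halfway between their two means. Invariance of $S$ then expresses $(\ln\rho)\theta_b-\theta_b\ln\sigma$ through the data. The Hermitian part of this identity says that $\ln\rho-\ln\sigma$, itself a combination of the observables, has a scalar anticommutator with each $\theta_b$. The anti-Hermitian part propagates this property to all the observables.

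\textbf{Properties of the optimal bound.---}

\paragraph*{(P1) Strict improvement.}
At equal covariances, the contrast used in Ref.~\cite{SalazarMatrix} is \eqref{eq:h} with $\Omega$ set to zero. Ours is strictly larger for every $\lambda\ne1/2$ unless $\Omega V^{-1}x=0$, that is, unless $r=1$.

\paragraph*{(P2) Unbounded gain.}
Let $d=2$, $V=1$, $\Omega_{12}=\omega\in[0,1)$ and $x=(x_1,0)$. With $t^2=(x_1^2+4\omega^2)/(x_1^2+4)$, Eq.~\eqref{eq:h} gives $h_\lambda=4x_1^2/[(4+x_1^2)(1-s^2t^2)]$. Since $dw_{\rm KL}=\lambda\,d\lambda$,
\begin{equation}
B_{\rm KL}=\frac{2x_1^2}{4+x_1^2}\,\frac{\artanh t}{t}.
\end{equation}
The matrix TUR of Ref.~\cite{SalazarMatrix} gives the value at $\omega=0$, whereas the true minimum diverges as $\omega\to1$.

\paragraph*{(P3) Form of the minimizers.}
Under the hypotheses of \eqref{eq:dim}, the states on their support are $e^{L_0}e^{Q\pm H/2}$. Here $H$ is linear and $Q$ is quadratic in the $r$ Majorana operators, both are fixed by the data, and $L_0$ commutes with those operators.

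\paragraph*{(P4) Unequal covariances.}
For arbitrary $Y$ and $Z$ with $W=(Y+Z)/2>0$,
\begin{equation}
\tfrac12\big[D_f(\rho\|\sigma)+D_f(\sigma\|\rho)\big]\ge B_f(x,W).
\label{eq:sym}
\end{equation}
This is again the exact minimum given $x$ and $W$.

\textbf{Application: Non-Abelian Thermodynamic Uncertainty Relations.---}

\emph{Entropy production.}
A system and a bath start in $\rho_S\otimes\rho_E$ and evolve unitarily to $\rho'_{SE}$. The entropy production satisfies $\Sigma=D(\rho'_{SE}\|\rho'_S\otimes\rho_E)\ge D(\rho'_E\|\rho_E)$ \cite{Landi}. Suppose that the process shifts $d$ bath charges by $x$ and leaves their covariance matrix $W>0$ unchanged. The spectral measure of $T$ at index $0$ is even, so \eqref{eq:main} gives
\begin{equation}
\Sigma\ge B_{\rm KL}=2\,[T\artanh T]_{00}.
\label{eq:EP}
\end{equation}
Equality holds when $\rho_S=\rho_\star$ is swapped with $\rho_E=\sigma_\star$, a process that conserves every total charge. By \eqref{eq:dim}, any process that attains \eqref{eq:EP} uses a bath with at least $2^{\lceil r/2\rceil}$ levels.

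\emph{Complete exchange.}
When carriers from two reservoirs swap their states $\rho$ and $\sigma$, the entropy produced is $\Sigma_{\rm ex}=D(\sigma\otimes\rho\|\rho\otimes\sigma)=D(\rho\|\sigma)+D(\sigma\|\rho)$. By \eqref{eq:sym},
\begin{equation}
\Sigma_{\rm ex}\ge4\,[T\artanh T]_{00},
\end{equation}
where $T$ is built from the average of the two covariance matrices. This relation is tight and does not assume $Y=Z$. For $d=1$ it is the relation of Ref.~\cite{SalazarSym}.

\emph{Petz--R\'enyi and Hellinger.}
For $0<\alpha<1$ the generator $1-u^\alpha$ is operator convex. Every realization of $(x,W)$ therefore obeys the tight bound
\begin{equation}
\Tr\rho^\alpha\sigma^{1-\alpha}\le\big[(1+T)^\alpha(1-T)^{1-\alpha}\big]_{00}.
\end{equation}
In particular, the least squared Hellinger distance $1-\Tr\sqrt\rho\sqrt\sigma$ is $1-[\sqrt{1-T^2}\,]_{00}$.

\textbf{Conclusions.---}
At equal covariances, the universality found in Ref.~\cite{Salazar} survives for noncommuting observables: one pair of states minimizes every operator convex Petz divergence. The binary form of that pair does not survive. For generic data, least dissipation forces free fermions on exponentially many levels, so second moments together with an entropy can certify anticommutation and dimension. For $Y\ne Z$ we claim optimality only in the symmetrized form \eqref{eq:sym}. We have not determined the best exponent in the tradeoff between dimension and accuracy.

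\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Compression of the contrasts and the matrix TUR}

\noindent\textbf{Conventions.}
The generator $f$ is operator convex on $(0,\infty)$ with $f(1)=0$. Equivalently \cite{LR,Salazar},
\begin{equation}
f(u)=f'(1)(u-1)+\int_{[0,1]}\frac{(u-1)^2}{(1-\lambda)u+\lambda}\,dw_f(\lambda)
\label{S:f}
\end{equation}
for a finite positive measure $w_f$, and $D_f$ is given by \eqref{eq:mix} and \eqref{eq:chi}. States need not be faithful. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\|A\|_*=(A,A)^{1/2}$. Throughout, $s=1-2\lambda$.

\begin{lemma}[Loss under compression]\label{lem:gap}
Let $\cT$ be a self-adjoint contraction, $P$ the orthogonal projection onto a subspace $S$, and $e\in S$. Put $T=P\cT|_S$, $\cR=(1-P)\cT|_S$ and $\xi_s=(1+sT)^{-1}e$. For $|s|<1$,
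\begin{equation}
4\Big(e,\frac{\cT^2}{1+s\cT}e\Big)-4\Big(e,\frac{T^2}{1+sT}e\Big)
=4\Big(\cR\xi_s,\frac1{1+s\cT}\cR\xi_s\Big)\ge2\|\cR\xi_s\|_*^2.
\label{S:gap}
\end{equation}
\end{lemma}

\begin{proof}
Let $R=(1+s\cT)^{-1}$. From $(1+s\cT)\xi_s=e+s\cR\xi_s$ we get $Re=\xi_s-sR\cR\xi_s$. Using this twice, together with $\xi_s\perp\cR\xi_s$,
\[
(e,Re)=(e,\xi_s)-s(Re,\cR\xi_s)=(e,\xi_s)+s^2(\cR\xi_s,R\cR\xi_s).
\]
Now use $s^2t^2/(1+st)=(1+st)^{-1}-1+st$ and $(e,\cT e)=(e,Te)$. This proves the identity for $s\ne0$, and continuity covers $s=0$. Finally, $R\ge1/2$.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:h} and (P1).}
With $t=(p-q)/(p+q)$ we have $(1-\lambda)p+\lambda q=\frac12(p+q)(1+st)$, which gives \eqref{eq:res}. Apply Lemma~\ref{lem:gap} with $e=1$ and $S=\spn\{1,\theta_1,\dots,\theta_d\}$. By Cauchy--Schwarz,
\[
4\Big(1,\frac{T^2}{1+sT}1\Big)=\max_{0\ne A\in S}\frac{4|(A,\cT1)|^2}{(A,(1+s\cT)A)}
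=\max_{0\ne A\in S}\frac{|\Tr A^\dagger(\rho-\sigma)|^2}{(1-\lambda)\Tr\rho AA^\dagger+\lambda\Tr\sigma A^\dagger A}.
\]
For $A=v_0+\sum_av_a\theta_a$ we have $\Tr\rho AA^\dagger=v^\dagger\overline Yv+|\langle A\rangle_\rho|^2$ and $\Tr\sigma A^\dagger A=v^\dagger Zv+|\langle A\rangle_\sigma|^2$. After minimizing the denominator over $v_0$, the maximum becomes
\[
\max_{0\ne v\in\mathbb C^d}\frac{|v^\dagger x|^2}{v^\dagger[(1-\lambda)\overline Y+\lambda Z+\lambda(1-\lambda)xx^\tp]v}=h_\lambda.
\]
So the left side of \eqref{S:gap} is $\chi^2_\lambda-h_\lambda$. The inequality $\chi^2_\lambda\ge h_\lambda$ extends to $\lambda=0,1$ by limits.

For $Y=Z=W$ the matrix in the denominator is $M-is\Omega$, where $M=V+\lambda(1-\lambda)xx^\tp$. Over real $v$ the maximum is $x^\tp M^{-1}x$, attained at $M^{-1}x\propto V^{-1}x$. Over complex $v$ the only maximizing direction is $(M-is\Omega)^{-1}x$. For $s\ne0$ the two directions agree exactly when $\Omega V^{-1}x$ is a multiple of $x$. Pairing with $V^{-1}x$ shows that this multiple must be zero. This proves (P1). \qed

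\medskip
\noindent\textbf{Normal form.}
Given a realization of $(x,W)$, shift the observables so that their means are $\pm x/2$, and replace $\theta$ by $G^{-1/2}\theta$. Then
\begin{equation}
\langle\theta_a\rangle_\rho=-\langle\theta_a\rangle_\sigma=m_a,\qquad
\langle\theta_a\theta_b\rangle_\rho=\langle\theta_a\theta_b\rangle_\sigma=\delta_{ab}+iJ_{ab}.
\label{S:normal}
\end{equation}
By \eqref{eq:inner}, the operators $\theta_0=1,\theta_1,\dots,\theta_d$ are orthonormal, and the compression of $\cT$ has the matrix \eqref{eq:T}. Eliminating the index $0$ from $1\mp T$ leaves the Schur complements $G^{-1/2}WG^{-1/2}$ and its conjugate. Both are positive definite, so $\|T\|<1$. With $\Lambda=\diag(1,-1,\dots,-1)$,
\begin{equation}
\Lambda\overline T\Lambda=-T.
\label{S:odd}
\end{equation}
Hence the spectrum of $T$, and its spectral measure at index $0$, are symmetric about zero. In particular $h_\lambda=h_{1-\lambda}$. By \eqref{S:f},
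\[
(1-t)f\Big(\frac{1+t}{1-t}\Big)=2f'(1)t+\int\frac{4t^2}{1+st}\,dw_f.
\]
Since $T_{00}=0$, the two expressions in \eqref{eq:main} agree.

A subspace containing $x$ is invariant under $GV^{-1}=1+xx^\tp V^{-1}/4$ and under its inverse. It is therefore invariant under $\Omega V^{-1}$ if and only if it is invariant under $\Omega G^{-1}$. Thus $r=\dim\spn\{J^km:k\ge0\}$. By a further real orthogonal change of the observables (Lanczos tridiagonalization), we may take $m$ along the first axis and $J$ tridiagonal. We call this the \emph{chain basis}. In it, $T$ is tridiagonal with zero diagonal, $T_{a-1,a}\ne0$ for $1\le a\le r$, and $T_{r,r+1}=0$ if $r<d$. The condition $r=d$ is the nonvanishing of a determinant that is not identically zero, so it holds generically.

\section{Fermionic saturation}

We use three standard facts about Majorana operators.
\begin{itemize}
\item[(F1)] There are $2k+1$ of them on $k$ qubits. A real orthogonal change of generators preserves their relations and multiplies their full product by $\pm1$.
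\item[(F2)] A product of a positive even number of distinct generators is traceless, because it anticommutes with each of its factors.
\item[(F3)] The dimension of a space carrying $r$ of them is a multiple of $2^{\lfloor r/2\rfloor}$. If it equals $2^{\lfloor r/2\rfloor}$, they act irreducibly, and for odd $r$ their product is then a scalar.
\end{itemize}

\begin{theorem}[Exact minimum]\label{thm:exact}
Let $x\ne0$ and $W>0$. Every realization of $(x,W)$ satisfies $D_f(\rho\|\sigma)\ge B_f(x,W)$. There is a realization with faithful states on $2^{\lceil d/2\rceil}$ levels that attains equality for every operator convex $f$.
\end{theorem}

\begin{proof}
The inequality follows by integrating $\chi^2_\lambda\ge h_\lambda$. For equality it suffices to realize \eqref{S:normal}. By (F1), take $c_0,\dots,c_d$ on $N=2^{\lceil d/2\rceil}$ levels. With $\Phi=\diag(1,-i,\dots,-i)$, the matrix $\Gamma$ in \eqref{eq:Gamma} satisfies
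\begin{equation}
\Phi^\dagger(-i\Gamma)\Phi=T,
\label{S:equiv}
\end{equation}
so $\|\Gamma\|<1$. Pass orthogonally to generators $b_1,\dots,b_{d+1}$ in which $\Gamma$ is a direct sum of blocks $\left(\begin{smallmatrix}0&\nu_j\\-\nu_j&0\end{smallmatrix}\right)$ with $|\nu_j|<1$, and one further zero if $d$ is even. Set
\[
\rho_\star=\frac1N\prod_j\big(1-\nu_j\,ib_{2j-1}b_{2j}\big),\qquad \sigma_\star=c_0\rho_\star c_0,\qquad\theta_a=ic_0c_a.
\]
The factors commute and are positive definite. By (F2), $\rho_\star$ is a state with the moments \eqref{eq:Gamma}. Since $\theta_a\theta_b=c_ac_b$ and $c_0\theta_ac_0=-\theta_a$, Eq.~\eqref{S:normal} holds.

Conjugation by the $j$th factor preserves $\spn\{b_{2j-1},b_{2j}\}$ and fixes the other generators. Hence conjugation by $\rho_\star$ preserves $\spn\{c_\mu\}$. By \eqref{eq:inv}, $S=\spn\{c_\mu c_0\}$ is invariant under $\Delta:A\mapsto\rho_\star A\sigma_\star^{-1}$, and so under $\cT=(\Delta-1)(\Delta+1)^{-1}$. Thus $\cR=0$ in Lemma~\ref{lem:gap}. We get $\chi^2_\lambda=h_\lambda$ on $(0,1)$, and on $[0,1]$ by continuity.
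\end{proof}

\begin{corollary}[Symmetrized divergences]
Among all systems with shift $x\ne0$ and $(Y+Z)/2=W>0$, the minimum of $\frac12[D_f(\rho\|\sigma)+D_f(\sigma\|\rho)]$ is $B_f(x,W)$.
\end{corollary}

\begin{proof}
Shift the means to $\pm x/2$. The states $\frac12(\rho\oplus\sigma)$ and $\frac12(\sigma\oplus\rho)$, with the observables $\theta_a\oplus(-\theta_a)$, realize $(x,W)$. Their divergence is the symmetrized divergence of $\rho$ and $\sigma$, so Theorem~\ref{thm:exact} gives the lower bound. The pair $(\rho_\star,\sigma_\star)$ attains it, because the unitary $c_0$ exchanges the two states.
\end{proof}

\section{Rigidity of the minimizers}

\begin{theorem}[Equality forces fermions]\label{thm:rigid}
Let $x\ne0$ and $W>0$, and let $w_f$ have infinite support. Suppose that a realization on $N$ levels has $D_f(\rho\|\sigma)=B_f(x,W)$, and write its observables in the chain basis.
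\begin{itemize}
\item[(a)] The states have the same support, and $\theta_1,\dots,\theta_r$ preserve it.
\item[(b)] On this support, $\{\theta_a,\theta_b\}=2\delta_{ab}$ for $1\le a,b\le r$, and the states have the form in (P3).
\item[(c)] $N\ge2^{\lceil r/2\rceil}$.
\end{itemize}
In particular, for $r=d$ the least dimension of a minimizer is exactly $2^{\lceil d/2\rceil}$.
\end{theorem}

\begin{proof}
(a) The function $\chi^2_\lambda-h_\lambda$ is nonnegative, continuous on $(0,1)$, and has zero integral against $w_f$. It therefore has infinitely many zeros in $(0,1)$. By \eqref{S:gap}, the rational function $s\mapsto\cR\xi_s$ vanishes identically. Expanding at $s=0$ gives $\cR T^k1=0$ for all $k$. Hence
\[
S_r=\spn\{T^k1:k\ge0\}=\spn\{1,\theta_1,\dots,\theta_r\}
\]
is invariant under $\cT$, which acts on it by the leading $(r+1)\times(r+1)$ block $T_r$ of $T$.

As $\|T_r\|<1$, the space $S_r$ is orthogonal to the eigenspaces $\cT=\pm1$. So for $A\in S_r$, the entry $\langle p_i|A|q_j\rangle$ vanishes whenever exactly one of $p_i,q_j$ is zero. Taking $A=1$, and then $A=\theta_a$, proves (a). From now on we restrict to the support, where the inner product is definite.

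(b) The map $\delta(A)=(\ln\rho)A-A\ln\sigma$ equals $2\artanh\cT$. Its matrix on $S_r$ is Hermitian and, since $\artanh$ is odd, inherits the symmetry \eqref{S:odd}. Therefore
\[
2\artanh T_r=\begin{pmatrix}0&\eta^\tp\\ \eta&-iK\end{pmatrix}
\]
with $\eta$ real and $K$ real antisymmetric. Put $H=\ln\rho-\ln\sigma$ and $L=\frac12(\ln\rho+\ln\sigma)$, so that $\delta(A)=\frac12\{H,A\}+[L,A]$. Evaluating $\delta(1)$, and separating the Hermitian and anti-Hermitian parts of $\delta(\theta_b)$, gives
\begin{equation}
H=\sum_{a=1}^r\eta_a\theta_a,\qquad\{H,\theta_b\}=2\eta_b,\qquad[L,\theta_b]=-i\sum_{a=1}^rK_{ab}\theta_a\qquad(1\le b\le r).
\label{S:three}
\end{equation}
Let $\mathcal E$ be the space of $A\in\spn\{\theta_1,\dots,\theta_r\}$ for which every $\{A,\theta_b\}$ with $1\le b\le r$ is a scalar. It contains $H$. It is invariant under $[L,\cdot\,]$, by \eqref{S:three} and the identity
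\[
\{[L,A],\theta_b\}=[L,\{A,\theta_b\}]-\{A,[L,\theta_b]\}.
\]
So $\mathbb C1\oplus\mathcal E$ is invariant under $\delta$, and hence under $\cT=\tanh(\delta/2)$. It contains $1$, so it is all of $S_r$. Thus every $\{\theta_a,\theta_b\}$ is a scalar, and \eqref{S:normal} identifies the scalar as $2\delta_{ab}$.

The Hermitian operator $Q=-\frac i4\sum_{a,b=1}^rK_{ab}\theta_a\theta_b$ now has the same commutators with $\theta_1,\dots,\theta_r$ as $L$. Hence $L_0=L-Q$ commutes with them, and
\[
\rho=e^{L_0}e^{Q+H/2},\qquad\sigma=e^{L_0}e^{Q-H/2}.
\]

(c) By (F3), it remains only to exclude odd $r$ with a support of dimension $2^{(r-1)/2}$. In that case $L_0$ and $\theta_1\cdots\theta_r$ are scalars, and normalization of the two states gives
\begin{equation}
\Tr e^{Q+H/2}=\Tr e^{Q-H/2}.
\label{S:traces}
\end{equation}
Add a qubit with Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, and define the Majorana operators $c_0=1\otimes\mathsf Y$ and $c_a=\theta_a\otimes\mathsf X$. Their product $c_0\cdots c_r$ is a nonzero multiple of $1\otimes\mathsf Z$, and
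\[
\widehat Q:=Q\otimes1+\tfrac12H\otimes\mathsf Z=-\frac i4\sum_{\mu,\nu=0}^r\widehat K_{\mu\nu}c_\mu c_\nu,\qquad
\widehat K=\begin{pmatrix}0&-\eta^\tp\\ \eta&K\end{pmatrix}.
\]
As in \eqref{S:equiv}, $-i\widehat K$ is unitarily equivalent to $2\artanh T_r$. It is invertible, because $|\det T_r|=|T_{01}T_{23}\cdots T_{r-1,r}|^2\ne0$. After an orthogonal change of generators, $\widehat Q=\frac12\sum_j\beta_jn_j$ with $n_j=ib_{2j-1}b_{2j}$ and all $\beta_j\ne0$. By (F1), $\prod_jn_j$ is a nonzero multiple of $1\otimes\mathsf Z$. By (F2), $\Tr[(\prod_jn_j)e^{\widehat Q}]$ equals the dimension times $\prod_j\sinh(\beta_j/2)$, which is nonzero. But \eqref{S:traces} says that $\Tr[(1\otimes\mathsf Z)e^{\widehat Q}]=0$, a contradiction.
\end{proof}

\section{The dimension cost of near-saturation}

\noindent\textbf{Explicit data.}
Let $d\ge2$ be even and $n=d+1$. For $k=-d/2,\dots,d/2$, put $\omega_k=2\pi k/n$ and $t_k=\tanh(\omega_k/2)$. Define the real antisymmetric matrix
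\begin{equation}
\Gamma_{\mu\nu}=\frac1n\sum_kt_k\sin\big(\omega_k(\mu-\nu)\big),\qquad0\le\mu,\nu\le d.
\label{S:data}
\end{equation}
Then $-i\Gamma$ has the orthonormal eigenvectors $(n^{-1/2}e^{-i\omega_k\mu})_\mu$, with eigenvalues $t_k$. Read off $m$ and $J$ from \eqref{eq:Gamma}, and set $x=2m$ and $W=1+iJ-mm^\tp$. Since $W$ is a Schur complement of $1+i\Gamma$, it is positive definite. For these data $G=1$, $\|T\|\le\tanh(\pi/2)$ and $B_{\rm KL}=n^{-1}\sum_k\omega_kt_k$.

\begin{theorem}[Dimension versus accuracy]\label{thm:robust}
(a) There is an absolute constant $C$ such that, for every even $d\ge2$, every realization of the data \eqref{S:data} on $N<2^{d/2}$ levels has $D(\rho\|\sigma)\ge B_{\rm KL}+e^{-Cd}$.

(b) For any data with $x\ne0$, $W>0$ and $\|T\|\le\kappa<1$, and any integer $k\ge1$, there is a realization on at most $2^{\lceil k/2\rceil}+d$ levels with $D(\rho\|\sigma)\le B_{\rm KL}+2\kappa^{2k}/(1-\kappa^2)$.
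\end{theorem}

For small $\varepsilon$, take in (a) the largest even $d$ with $e^{-Cd}>\varepsilon$. Accuracy $\varepsilon$ then requires $N\ge\varepsilon^{-c}$ for an absolute $c>0$. In (b), $k=O_\kappa(\ln(1/\varepsilon))$ suffices. So for $\kappa=\tanh(\pi/2)$ the worst-case number of levels is a power of $1/\varepsilon$, up to the additive term $d$.

The obstacle in (a) is that the observables may have arbitrarily large norms, so errors in their products are uncontrolled. We replace them by unitaries. The equally spaced frequencies are chosen so that, at equality, the modular flow carries $c_0$ to $c_\mu$ in time $\mu$.

\begin{proof}[Proof of (a)]
Let $\varepsilon=D(\rho\|\sigma)-B_{\rm KL}$. We may assume $\varepsilon\le1$. The letter $C$ denotes absolute constants greater than $1$ that may change from line to line. On $\mathbb C^N\oplus\mathbb C^N$ define
\[
\tau=\frac12\begin{pmatrix}\rho&0\\0&\sigma\end{pmatrix},\qquad
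c_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
c_a=\begin{pmatrix}0&i\theta_a\\-i\theta_a&0\end{pmatrix},
\]
with $\theta_a$ as in \eqref{S:normal}. These operators are Hermitian, and
\[
c_0^2=1,\qquad\{c_0,c_a\}=0,\qquad\Tr\tau c_\mu c_\nu=\delta_{\mu\nu}+i\Gamma_{\mu\nu}.
\]
No relation among $c_1,\dots,c_d$ is assumed.

In this proof, $(\cdot,\cdot)$, $\|\cdot\|_*$ and $\cT$ refer to \eqref{eq:inner} for the pair $(\tau,\tau)$. In an eigenbasis of $\tau$, the map $\cT$ multiplies the entry $(i,j)$ by $t_{ij}=(\tau_i-\tau_j)/(\tau_i+\tau_j)$. For Hermitian $A$ we have $\|A\|_*=\|A\tau^{1/2}\|_2$. The $c_\mu$ are orthonormal, and the compression of $\cT$ to their span is $-i\Gamma$. Its eigenvectors are
\[
a_k=n^{-1/2}\sum_\mu e^{-i\omega_k\mu}c_\mu,\qquad\text{and}\qquad c_\mu=n^{-1/2}\sum_ke^{i\omega_k\mu}a_k.
\]

\emph{Step 1: the $a_k$ are approximate eigenvectors of $\cT$.}
Apply Lemma~\ref{lem:gap} with $e=c_0$ and $S=\spn\{c_\mu\}$. The first term in \eqref{S:gap} is $\frac12[\chi^2_\lambda(\rho\|\sigma)+\chi^2_{1-\lambda}(\rho\|\sigma)]$. The second is $h_\lambda=h_{1-\lambda}$, by \eqref{S:equiv}. Since $\chi^2_\lambda\ge h_\lambda$ everywhere,
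\[
\varepsilon=\int_0^1\lambda(\chi^2_\lambda-h_\lambda)\,d\lambda\ge\frac14\int_{1/4}^{3/4}(\chi^2_\lambda-h_\lambda)\,d\lambda\ge\frac14\int_{-1/2}^{1/2}\|\cR\xi_s\|_*^2\,ds.
\]
The vector-valued polynomial
\[
p(s)=\cR\xi_s\prod_l(1+st_l)=n^{-1/2}\sum_k\cR a_k\prod_{l\ne k}(1+st_l)
\]
has degree at most $d$, and its $L^2$ norm on $[-\frac12,\frac12]$ is at most $C^d\sqrt\varepsilon$. Expand it in the orthonormal Legendre polynomials of that interval. The coefficients of the $j$th such polynomial have absolute sum at most $C^j$. So the norms of the coefficients of $p$ sum to at most $C^d\sqrt\varepsilon$. This quantity also bounds, on $[-1,1]$, the reversed polynomial
\[
t^dp(-1/t)=n^{-1/2}\sum_k\cR a_k\prod_{l\ne k}(t-t_l).
\]
Evaluate it at $t=t_k$. All $\omega_k$ lie in $[-\pi,\pi]$, so $|t_k-t_l|\ge|k-l|/(Cn)$, and
\[
\prod_{l\ne k}|t_k-t_l|\ge\frac{(d/2+k)!\,(d/2-k)!}{(Cn)^d}\ge\frac{d!}{(2Cn)^d}.
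\]
Since $d!\ge(d/e)^d$, we conclude that
\begin{equation}
\|(\cT-t_k)a_k\|_*=\|\cR a_k\|_*\le C^d\sqrt\varepsilon.
\label{S:eig}
\end{equation}

\emph{Step 2: unitary substitutes for the observables.}
Let $U$ be the unitary equal to $e^{i\ln\tau}$ on the support of $\tau$ and to the identity on its kernel. The operators
\[
u_\mu=U^\mu c_0U^{-\mu},\qquad0\le\mu\le d,
\]
are block off-diagonal Hermitian unitaries. Conjugation by $U$ multiplies the entry $(i,j)$ by a phase $z_{ij}$, which equals $\exp(2i\artanh t_{ij})$ when $|t_{ij}|<1$. We claim that $|z_{ij}-e^{i\omega_k}|\le C|t_{ij}-t_k|$ whenever $\tau_i+\tau_j>0$. For $|t_{ij}|\le\tanh2$ this is a Lipschitz estimate. Otherwise it holds because $|t_{ij}-t_k|\ge\tanh2-\tanh(\pi/2)>0$. Hence
\[
\|U^\mu a_kU^{-\mu}-e^{i\omega_k\mu}a_k\|_*\le C\mu\|(\cT-t_k)a_k\|_*.
\]
Summing over $k$ and using \eqref{S:eig},
\begin{equation}
\|(u_\mu-c_\mu)\tau^{1/2}\|_2\le C^d\sqrt\varepsilon.
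\label{S:close}
\end{equation}

\emph{Step 3: moving words past $\tau^{1/2}$.}
Fix a smooth compactly supported $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-4,4]$. Write $g(\omega)=e^{-\omega/2}\psi(\omega)=\int\hat g(y)e^{i\omega y}\,dy$, where $\hat g$ is integrable. Define $b_{ij}=g(\ln\tau_i-\ln\tau_j)(c_0)_{ij}$ if $\tau_i\tau_j>0$, and $b_{ij}=0$ otherwise. Then $b=\int\hat g(y)\,\tau^{iy}c_0\tau^{-iy}\,dy$, with the powers taken to be zero on the kernel. So $\|b\|\le\int|\hat g|\le C$.

The entries of $E=c_0\tau^{1/2}-\tau^{1/2}b$ have modulus at most $|(c_0)_{ij}|\tau_j^{1/2}$, and they vanish when $|t_{ij}|\le\tanh2$. Thus $\|E\|_2\le\sqrt2\,\|P_{\rm out}c_0\|_*$, where $P_{\rm out}$ is the spectral projection of $\cT$ onto $\{|t|>\tanh2\}$. Also $\|P_{\rm out}a_k\|_*\le C\|(\cT-t_k)a_k\|_*$. By \eqref{S:eig}, $\|E\|_2\le C^d\sqrt\varepsilon$.

Conjugating by $U^\mu$ gives $u_\mu\tau^{1/2}=\tau^{1/2}b_\mu+E_\mu$ with the same bounds. If $w\tau^{1/2}=\tau^{1/2}b_w+E_w$, then
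\[
u_\mu w\tau^{1/2}=\tau^{1/2}b_\mu b_w+E_\mu b_w+u_\mu E_w.
\]
By induction, every word $w$ of length $\ell$ in the $u_\mu$ satisfies
\begin{equation}
w\tau^{1/2}=\tau^{1/2}b_w+E_w,\qquad\|b_w\|\le C^\ell,\qquad\|E_w\|_2\le C^{\ell+d}\sqrt\varepsilon.
\label{S:slide}
\end{equation}

\emph{Step 4: approximate anticommutation.}
For $1\le\mu\le d$, let $F=\{u_0,u_\mu\}$, so that $\|F\|\le2$. Since $u_0=c_0$ anticommutes with $c_\mu$, we have $F=\{c_0,u_\mu-c_\mu\}$. H\"older's inequality and \eqref{S:close} give $\|\tau^{1/2}F\tau^{1/2}\|_1\le C^d\sqrt\varepsilon$. By \eqref{S:slide}, $F\tau^{1/2}=\tau^{1/2}b_F+E_F$ with $\|b_F\|\le C$ and $\|E_F\|_2\le C^d\sqrt\varepsilon$. Therefore
\[
\|F\tau^{1/2}\|_2^2=\Tr\big(\tau^{1/2}F\tau^{1/2}b_F\big)+\Tr\big(\tau^{1/2}FE_F\big)\le C^d\sqrt\varepsilon.
\]
Conjugation by powers of $U$ extends this bound to $F=\{u_\mu,u_\nu\}$ for all $\mu\ne\nu$. Using \eqref{S:slide} once more, all words $w,w'$ of length at most $4n$ satisfy
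\begin{equation}
\|w'\{u_\mu,u_\nu\}w\,\tau^{1/2}\|_2\le\|\{u_\mu,u_\nu\}\tau^{1/2}\|_2\,\|b_w\|+2\|E_w\|_2\le C^d\varepsilon^{1/4}\qquad(\mu\ne\nu).
\label{S:anti}
\end{equation}

\emph{Step 5: counting dimensions.}
For each of the $2^d$ subsets $I\subseteq\{0,\dots,d\}$ of even size, let $u_I$ be the ordered product of the $u_\mu$ with $\mu\in I$. These operators are block diagonal. Since $N^2<2^d$, some nontrivial combination $X=\sum_I\alpha_Iu_I$ has vanishing upper left block. Normalize it so that $\alpha_{I_0}=1=\max_I|\alpha_I|$.

Let $\phi(A)=\Tr\rho A_{11}$, where $A_{11}$ is the upper left block. Then $\phi(1)=1$ and $|\phi(A)|\le\sqrt2\,\|A\tau^{1/2}\|_2$. Averaging over even subsets $M$,
\begin{equation}
0=2^{-d}\sum_M\phi\big(u_Mu_{I_0}^\dagger Xu_M^\dagger\big)
=1+\sum_{I\ne I_0}\alpha_I\,2^{-d}\sum_M\phi\big(u_Mu_{I_0}^\dagger u_Iu_M^\dagger\big).
\label{S:twirl}
\end{equation}
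Move the letters of $u_M$ across $u_{I_0}^\dagger u_I$, where they cancel against $u_M^\dagger$. This takes at most $2n^2$ exchanges of distinct letters. By \eqref{S:anti},
\[
\Big|\phi\big(u_Mu_{I_0}^\dagger u_Iu_M^\dagger\big)-(-1)^{|M\cap(I\triangle I_0)|}\,\phi\big(u_{I_0}^\dagger u_I\big)\Big|\le C^d\varepsilon^{1/4}.
\]
For $I\ne I_0$, the set $I\triangle I_0$ is nonempty and of even size. It is a proper subset of $\{0,\dots,d\}$, because $n$ is odd. Fix one index inside it and one outside it. Toggling both in $M$ preserves the parity of $|M|$ and reverses the sign above, so the signs average to zero. Equation~\eqref{S:twirl} now gives $1\le2^dC^d\varepsilon^{1/4}$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
For $k\ge d$, use Theorem~\ref{thm:exact}. Let $k<d$, and work with the normalized data in the chain basis, so that $x=2m$ and $W=1+iJ-mm^\tp$.

\emph{Truncating the chain.}
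Take the Schur complement of $1-T$ onto the indices $0,\dots,k$. Because $T$ is tridiagonal, it equals the leading block of $1-T$, except that the last diagonal entry becomes some $z\in(0,1]$. Write it as
\[
A=\begin{pmatrix}1&-m'^\tp\\-m'&M'\end{pmatrix},
\]
where $m'$ consists of the first $k$ entries of $m$. The variational formula for Schur complements gives $A\ge1-\kappa$ and $1+iJ\ge M'\oplus0$. So $W'=M'-m'm'^\tp$ satisfies $W'>0$ and $W'\oplus0\le W$.

For the data $(2m',W')$, the matrix \eqref{eq:T} is $T'=1-\Xi A\Xi$, where $\Xi=\diag(1,\dots,1,z^{-1/2})\ge1$. Hence $T'\le\kappa$, and $\|T'\|\le\kappa$ by the symmetry of the spectrum. The tridiagonal matrices $T$ and $T'$ agree on the indices $0,\dots,k-1$, so $[T'^{2j}]_{00}=[T^{2j}]_{00}$ for $j<k$. Expanding $2t\artanh t=2\sum_{j\ge1}t^{2j}/(2j-1)$ gives
\[
B_{\rm KL}(2m',W')-B_{\rm KL}(x,W)\le2\sum_{j\ge k}\kappa^{2j}=\frac{2\kappa^{2k}}{1-\kappa^2}.
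\]
Take the minimizer of Theorem~\ref{thm:exact} for $(2m',W')$, and set $\theta_a=0$ for $a>k$. It has $2^{\lceil k/2\rceil}$ levels, shift $x$, and covariance $W'\oplus0$ in both states.

\emph{Restoring the covariance.}
Let $|\zeta\rangle$ be a unit eigenvector of $c_0$. Then $p:=\langle\zeta|\rho_\star|\zeta\rangle=\langle\zeta|\sigma_\star|\zeta\rangle>0$. Add $d$ unpopulated levels, and choose vectors $|v_a\rangle$ in their span with $p\langle v_a|v_b\rangle=(W-W'\oplus0)_{ab}$. Replace $\theta_a$ by
\[
\theta_a+|v_a\rangle\langle\zeta|+|\zeta\rangle\langle v_a|.
\]
The means and the relative entropy are unchanged, and both covariance matrices become $W$.
\end{proof}

\end{document}
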